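# The Asymptotic Cost of Truthful Grading with Repeated Noisy Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Students report their own competence, and you can check a report only by asking questions with noisy outcomes. How many questions do you need, in expectation, if honesty must be a dominant strategy, penalties are bounded, and grades should be accurate?

We study this in the model of Meir, Wagner and Ben-Porat, extended to repeated independent checks. For populations satisfying a density condition, we determine the first-order tradeoff between the number of checks, the bias $b$, and the expected under-grading $h$ of honest agents, as $b\to0$ with $0<h=O(b)$. One class of mechanisms attains it without knowing the population or the noise. In particular, mean absolute error $\ell$ costs order $1/\ell$ checks, in place of the usual $1/\ell^2$. Wrongful punishment can be made arbitrarily unlikely for about 26% more. The sharp constants use rare, large bonuses. Simple mechanisms with bounded, nonnegative grades attain the same rates.

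## 1 Introduction

A student or a supplier knows how well she performs on average, and is asked to say so. She wants a high grade, whereas the principal wants the grade to match her competence. The principal can observe her in supervised trials, but trials are costly and their outcomes are noisy.

Meir, Wagner and Ben-Porat [1] find the optimal tradeoff between bias and verification when a trial reveals competence exactly. Their mechanisms then never punish an honest agent, and the bias equals the grading error. Noise destroys both properties. Their noisy mechanisms protect honest agents only on average, and a small bias may hide a large error. They name a tight bound under noise as the main open problem.

Their model allows one trial per agent. We let the principal decide when to stop, and we charge for every trial. This lets us ask for accurate realized grades and for the protection of honest agents, and compute the cost of each.

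### 1.1 Related Work

**Mechanism design with verification.** Much of the literature assumes that an audit reveals the truth [2, 3]. Rare, large rewards for audited agents, which we also use, appear already in Border and Sobel [2]. Ball and Kattwinkel [4] and Pereyra and Silva [5] study imperfect verification with given tests or signals. Hu, Wainwright and Bates [6] use a lenient statistical test to obtain approximate truthfulness in data procurement. Closest in method are Georgiadis and Szentes [7], who derive two-threshold sequential monitoring in a moral hazard problem.

**Elicitation and proofs.** Several observations are known to enlarge what can be elicited [8], also with nonnegative payments [9]. Azar, Goldwasser, Moitra and Perdomo [10] obtain a quadratic saving in database audits. Their seller knows every record and steers the inspection, and each inspected record is checked exactly. Our agent need only know her mean, and cannot predict or select individual trials.

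Our statistical tools are Wald's sequential test, identities and change of measure [11], and Hoeffding's U-statistics and inequalities [12, 13].

### 1.2 Our Contribution

Section 3 gives two elementary mechanisms with bounded, nonnegative grades. The first is unbiased and has error at most $8/n$ with $n$ expected trials. The second has bias $b$, uses $O(1/b)$ expected trials, and punishes honest agents with arbitrarily small probability.

Section 4 contains the main result. Let $t$ and $\sigma^2$ be the mean and variance of an agent's score, and let $-\xi$ be the lowest allowed grade. As in [1], there is no highest grade. For every *diffuse* population (defined below), as $b\to0$ with $0<h=O(b)$, the optimal expected number of trials is asymptotic to
$$\Big(\mathbb E\,\frac{\sigma}{\sqrt{t+\xi}}\Big)^2\cdot\max_{x\ge h}\frac{2\,(x-h-h\ln(x/h))}{(x+b)^2}.$$
The lower bound considers just one potential imitator for each agent. It is tight because the best test against that imitator also deters every other small lie, and large lies are cheap to catch.

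Section 5 derives the sharp constants for grading error and for protecting honest agents.

## 2 Setting

An agent has a *score law* $T$, which is an arbitrary distribution on $[0,1]$. Its mean $t$ is her *type*, and its variance is $\sigma^2$. She knows $t$, reports some $r\in[0,1]$, and maximizes her expected grade. Agents are treated separately, so we describe a single agent.

**Verification.** Each verification returns a fresh, independent score $s\sim T$. The agent cannot influence these scores.

**Mechanisms.** After receiving $r$, a mechanism draws scores one at a time and may toss coins. It stops after $N\ge0$ scores and assigns a grade $g$. We require $N<\infty$ almost surely under every $T$, and write $\bar g_T(r)$ for the expected grade.

**Hard requirements.** Following the noisy setting of [1], a mechanism is *valid* if, for all $T$ and $r$:

- **HR1.** $\bar g_T(t)\ge \bar g_T(r)$.
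- **HR2′.** $\bar g_T(t)\ge t$, and $g\ge r$ whenever $N=0$.
- **HR3.** $g\ge-\xi$, for a fixed $\xi\ge0$.

The case $\xi=0$ is *limited liability*.

**Soft requirements and tradeoffs.** For a truthful agent, let
$$\mathrm{ver}(T)=\mathbb E N,\qquad \mathrm{bias}(T)=\mathbb E g-t,\qquad \mathrm{harm}(T)=\mathbb E(t-g)_+ .$$
Her grading error is $\mathrm{err}(T)=\mathbb E|g-t|=\mathrm{bias}(T)+2\,\mathrm{harm}(T)$.

A *population* $p$ is a distribution over score laws. We write $\mathrm{ver}(p)$, $\mathrm{bias}(p)$, and so on, for averages over $p$. Let $\mathrm{VER}(b,h,p)$ be the infimum of $\mathrm{ver}(p)$ over valid mechanisms with $\mathrm{bias}(p)\le b$ and $\mathrm{harm}(p)\le h$. These mechanisms may depend on $p$.

Well-separated types are easy to distinguish, so the lower bound needs a density condition. For a law $Q$, let $Q_\theta(ds)\propto e^{\theta s}Q(ds)$.

**Definition 2.1.** A population is *diffuse* if it can be generated as $T=Q_\theta$, where $Q$ is a random law that is not a point mass, and $\theta$ has a density conditional on $Q$.

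This covers pass/fail scores with any density of types. It also covers any finite score scale with any density on the probability simplex.

Finally, put
$$k(T)=\frac{\sigma}{\sqrt{t+\xi}},\qquad K(p)=\mathbb E_{T\sim p}\,k(T),$$
with $0/0=0$. We have $k\le1$ because $\sigma^2\le t$, and $K(p)>0$ for diffuse $p$.

## 3 Race Mechanisms

In the *race* $(m,a,A)$, the agent competes against a pace $m\in(0,1]$. Her lead starts at $0$. Each round draws a score $s$. The lead then rises by one with probability $s/2$, falls by one with probability $m/2$, and otherwise stays put. She wins at $+a$ and loses at $-A$, where $a,A$ are positive integers.

With $z=t/m$, the gambler's ruin formula gives
$$\Pr[\text{win}]=\frac{z^a(z^A-1)}{z^{A+a}-1},\tag{1}$$
read as $A/(A+a)$ at $z=1$. Thus $\Pr[\text{lose}]\le z^{-A}$ for $z\ge1$, and for every $r\ge m$,
$$r\Pr[\text{win}]\le r\min\{1,t/m\}\le t+r-m.\tag{2}$$
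By Wald's identities, the expected length is $aA/t$ if $t=m$, and at most $2a/(t-m)$ if $t>m$.

### 3.1 Accurate Grades without Bias

**The Unbiased Race mechanism.** Given a budget $n\ge1$, let $A=\lfloor nr/2\rfloor$.

- If $A=0$, draw one score and use it as the grade.
- Otherwise run the race $(r,2,A)$. A winner gets $r(A+2)/A$, and a loser gets $0$.

**Proposition 3.1.** *This mechanism is valid under limited liability, with grades in $[0,1+8/n]$. Every $T$ has $\mathrm{bias}(T)=0$, $\mathrm{ver}(T)\le n$ and $\mathrm{err}(T)\le 8/n$.*

*Proof.* If $A=0$ or $t=0$, the expected grade is $t$. Otherwise write $t/r=e^{2\varphi}$. By (1),
$$\bar g_T(r)=t\cdot\frac{\sinh(A\varphi)/A}{\sinh((A+2)\varphi)/(A+2)}\le t,$$
since $\sinh(u)/u$ increases with $|u|$. Equality holds at $r=t$. This proves validity and zero bias.

A truthful agent with $A\ge1$ has $\mathrm{ver}=2A/t\le n$ and $\mathrm{harm}=2t/(A+2)\le4/n$. With $A=0$, she has $\mathrm{ver}=1$ and $\mathrm{harm}\le t<2/n$. Finally, $A\ge1$ implies $A\ge nr/4$, so a winner gets at most $r+8/n$. ∎

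### 3.2 Protecting Honest Agents

**Proposition 3.2.** *For every $b\in(0,1/2]$ and $\alpha>0$, there is a valid mechanism with grades in $[0,3]$ under which every truthful agent has $\mathrm{bias}(T)=b$, $\mathrm{ver}(T)\le600/b$ and $\Pr[g<t]\le\alpha$.*

*Proof.* We arrange that $\bar g_T(r)\le t+b$, with equality at $r=t$. Let $\gamma=b/12$. If $r<2\gamma$, draw one score and give $s+b$. Otherwise put $m=r-\gamma$ and $B=\lfloor m/\gamma\rfloor\ge1$, and use two races.

The first is $(m,1,A)$, with prize $r$. By (1), its value is $V(t)=r-r/(1+z+\dots+z^A)$. This is increasing, and it is concave on $[m,1]$. Indeed, give $j\in\{0,\dots,A\}$ probability proportional to $z^j$. Concavity amounts to $\mathbb E[j(j-1)]\le2(\mathbb Ej)^2$, which holds because $\mathbb Ej\ge A/2$ for $z\ge1$.

The second is $(m,B,B)$, with prize $1$. Its value is $R(t)=t^B/(t^B+m^B)$. Since $R'=BR(1-R)/t$, it is increasing, and strictly concave on $[m,1]$. Also,
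$$\frac{R(r)}{R'(r)}=\frac rB\big(1+(r/m)^B\big)\le3\gamma(1+e)<b .$$

Always run the first race. Run the second with probability $q=(1-V'(r))/R'(r)$. The grade is the sum of the prizes won and the constant $c=r+b-V(r)-qR(r)$.

As $A\to\infty$, we have $V(r)\to r$ and $V'(r)\to0$, so
$$c+qR(m)\to b+\frac{R(m)-R(r)}{R'(r)}<b-\gamma .$$
Choose $A$ such that $c+qR(m)\le b-\gamma$, $V'(r)\le1$ and $(m/r)^A\le\min\{\alpha,1/2\}$. Then $0\le q\le2b$ and $0\le c\le1$.

On $[m,1]$, the expected grade $V+qR+c$ is concave and tangent to $t+b$ at $r$. For $t<m$, (2) bounds it by $t+\gamma+qR(m)+c\le t+b$. A truthful agent is under-graded only if she loses the first race. Her expected number of scores is at most $2/\gamma+2qB/\gamma\le600/b$. ∎

## 4 The Optimal Tradeoff

For $b,h\ge0$, not both zero, define
$$G_h(x)=x-h-h\ln(x/h),\qquad \Phi(b,h)=\max_{x\ge h}\frac{2G_h(x)}{(x+b)^2},$$
where $G_0(x)=x$. In particular, $\Phi(b,0)=1/(2b)$.

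**Theorem 4.1.** *Fix $\xi\ge0$, a diffuse population $p$, and $C>0$. As $b\to0$, uniformly over $0<h\le Cb$,*
$$\mathrm{VER}(b,h,p)=(1+o(1))\,K(p)^2\,\Phi(b,h).$$
*The lower bound holds whenever $b+h\to0$ with $h>0$.*

We first record the properties of $\Phi$.

**Lemma 4.2.** *$\Phi$ is continuous and homogeneous of degree $-1$. Maximizers exist and satisfy $x+b\le16(b+h)$. They are exactly the points $x>h$ with*
$$(x+b)(1-h/x)=2G_h(x).\tag{3}$$

*Proof.* At $x=4(b+h)$ we have $G_h(x)\ge0.4x$, so the objective is at least $1/(8(b+h))$. It is always at most $2/(x+b)$. This confines the maximization to the stated compact range, which gives existence and continuity. Homogeneity is immediate. Since $G_h(h)=0$, maximizers are interior, and (3) is the first-order condition.

This condition is sufficient because $\sqrt{G_h}$ is concave and $x+b$ is affine and positive. For $h>0$, concavity reduces to $G_h(x)\le(x-h)^2/(2h)$, which follows from $G_h''\le1/h$. ∎

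### 4.1 The Lower Bound

**Lemma 4.3.** *Let $T,T'$ be equivalent laws with bounded log-likelihood ratio and means $t>0$ and $t'$. Let $y>0$ and $c=1-e^{-y}$. Every valid mechanism with $\mathrm{ver}(T)<\infty$ satisfies*
$$(t+\xi)\,\mathrm{KL}(T\|T')\,\mathrm{ver}(T)+y\,\mathrm{harm}(T)+c\,\mathrm{bias}(T')\ \ge\ c\,(t-t').$$

*Proof.* Fix the report $t$, and let $\mathbb E,\mathbb E'$ refer to scores from $T,T'$. By HR3, $Z=(t-g)_+/(t+\xi)$ lies in $[0,1]$. By HR1,
$$t'+\mathrm{bias}(T')\ge\mathbb E'g\ge t-(t+\xi)\,\mathbb E'Z.\tag{4}$$

Let $\Lambda=\sum_{i\le N}\ln\frac{dT}{dT'}(s_i)$. Wald's identity gives $\mathbb E\Lambda=\mathrm{KL}(T\|T')\,\mathrm{ver}(T)$. By Jensen's inequality, a change of measure, and $e^{-yZ}\le1-cZ$,
$$e^{-y\mathbb EZ-\mathbb E\Lambda}\le\mathbb E\,e^{-yZ-\Lambda}=\mathbb E'e^{-yZ}\le e^{-c\,\mathbb E'Z}.$$
Hence $\mathbb E\Lambda+y\,\mathbb EZ\ge c\,\mathbb E'Z$. Multiply by $t+\xi$ and apply (4). ∎

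*Proof of the lower bound in Theorem 4.1.* We may assume $\mathrm{ver}(p)<\infty$. Condition on $Q$. Along the family $Q_\theta$, we have $dt/d\theta=\sigma^2$, and $\mathrm{KL}(Q_\theta\|Q_{\theta-\delta})\sim\sigma^2\delta^2/2$ as $\delta\to0$.

Reparametrize the family as $T_z$, where $dz/d\theta=\sigma\sqrt{t+\xi}$. Then $z$ has a density $\rho$ on an open interval, which we extend by zero. For fixed $z$, as $\varepsilon\to0$,
$$(t_z+\xi)\,\mathrm{KL}(T_z\|T_{z-\varepsilon})\sim\varepsilon^2/2,\qquad t_z-t_{z-\varepsilon}\sim\varepsilon\,k(T_z).$$

Fix $\eta\in(0,1)$. Let $\nu_\varepsilon(z)=\min\{\rho(z),\rho(z-\varepsilon)\}$ wherever both approximations hold within a factor $1\pm\eta$, and let $\nu_\varepsilon(z)=0$ elsewhere. Translation is continuous in $L^1$, so $\nu_\varepsilon\to\rho$ in $L^1$. Dominated convergence over $Q$ then gives, for all small $\varepsilon$,
$$\mathbb E_Q\int\nu_\varepsilon(z)\,k(T_z)\,dz\ge(1-\eta)K .$$

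Apply Lemma 4.3 to $(T_z,T_{z-\varepsilon})$, integrate against $\nu_\varepsilon$, and average over $Q$. The three soft requirements are nonnegative, and $\nu_\varepsilon$ lies below both densities. Therefore
$$(1+\eta)\frac{\varepsilon^2}2\,\mathrm{ver}(p)+yh+cb\ \ge\ c\,(1-\eta)^2\varepsilon K .$$
The threshold on $\varepsilon$ depends on neither $y$ nor the mechanism.

Let $x$ be a maximizer for $(b,h)$. Choose $y=\ln(x/h)$ and $\varepsilon=(x+b)/((1-\eta)^2K)$, which tends to zero by Lemma 4.2. Since $cx-yh=G_h(x)$,
$$\mathrm{ver}(p)\ge\frac{(1-\eta)^4}{1+\eta}\,K^2\,\Phi(b,h).$$
As $\eta$ is arbitrary, the bound follows. ∎

Truthfulness was used only to stop $T'$ from imitating $T$. The bound therefore also holds if agents report their entire score law.

### 4.2 From Tests to Mechanisms

A *test* of the report $r$ is a sequential procedure that ends in "pass" or "fail", and never fails an agent without drawing a score. Passing earns $r$ and failing earns $-\xi$, so the expected *base grade* is
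$$\mathrm{base}_T(r)=r-(r+\xi)\Pr\nolimits_T[\text{fail}].$$

The next lemma shows that a test only needs to keep the base grade low enough. Exact truthfulness then costs one more score. The construction is in the spirit of Bernoulli factories [14].

**Lemma 4.4.** *Let $u(T)\ge t$ be a polynomial in $t$ and $\sigma^2$, and let $\delta>0$. Suppose each report $r$ has a test of bounded length with $\mathrm{base}_T(r)\le u(T)-2\delta$ for all $T$. Then adding a nonnegative bonus, at an expected cost of one score, gives a valid mechanism with*
$$\bar g_T(r)=u(T)-\delta(t-r)^2 .$$

*Proof.* Fix $r$ and put $\phi(T)=u(T)-\delta(t-r)^2-\mathrm{base}_T(r)\ge\delta$. Each term is the expectation of a bounded function of finitely many scores. So $\phi(T)=\mathbb E\,\omega(s_1,\dots,s_j)$ for some $j$ and some bounded $\omega$ that do not depend on $T$.

Take $L$ fresh scores, with empirical law $\hat T$. The average of $\omega$ over all $L^j$ index tuples is $\phi(\hat T)\ge\delta$. At most a fraction $j^2/L$ of these tuples repeat an index. Hence the average $W$ over tuples of distinct indices is at least $\delta-2j^2\|\omega\|_\infty/L$, which is nonnegative for large $L$. Moreover, $\mathbb EW=\phi(T)$.

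After the test, with probability $1/L$, draw these $L$ scores and add $LW$ to the grade. The expected grade is as stated, and HR1–HR3 follow. ∎

### 4.3 The Sequential Audit Class

Fix a desired ratio $\lambda\ge0$ of harm to bias. Let $x$ be a maximizer for $\Phi(1,\lambda)$, and put $\Delta=x+1$. If $\lambda>0$, let
$$y=\ln(x/\lambda),\qquad F(w)=\frac{x-\lambda}{y}\,f(wy),\qquad\text{where } f(z)=\frac{z}{e^z-1},\quad f(0)=1 .$$
If $\lambda=0$, then $x=1$ and $\Delta=2$, and we let $F(w)=(-w)_+$.

After rescaling, $F(w)$ will be the expected penalty for a lie of size $\Delta(1-w)/2$. The next lemma says that a test tuned to the single lie $w=-1$ deters all the others.

**Lemma 4.5.** *$F(1)=\lambda$, and $F(w)\ge\Delta(1-w)/2-1$ for all real $w$.*

*Proof.* The case $\lambda=0$ is immediate. For $\lambda>0$, substitution and (3) give
$$F(1)=\lambda,\qquad F(-1)=x=\Delta-1,\qquad F'(-1)=-\frac{x\,G_\lambda(x)}{x-\lambda}=-\frac\Delta2 .$$
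So the stated line is tangent to $F$ at $-1$. The function $F$ is convex, because $f(2u)=u\coth u-u$ and $(u\coth u)''=2(u\coth u-1)/\sinh^2u\ge0$. ∎

**The Sequential Audit (SA) mechanism.** The remaining parameters are a scale $\varepsilon>0$, a tolerance $\eta\in(0,1/2]$, and any $\alpha\in(0,\varepsilon^2]$.

By the Weierstrass theorem, choose a polynomial $\pi$ in $(t,\sigma^2)$ with
$$0\le\pi(T)-\sqrt{\frac{\sigma^2+\eta}{t+\xi+\eta}}\le\eta\quad\text{for all }T.$$
Then
$$\max\Big\{k(T),\sqrt{\eta/(2+\xi)}\Big\}\le\pi(T)\le2.\tag{5}$$

Given a report $r$, write $D=r+\xi$ and run the following test.

- **Low reports ($D<\eta$).** Put $m=r-\varepsilon/2$. If $m\le0$, the agent passes. Otherwise she passes if she wins the race $(m,1,A)$, where $(m/r)^A\le\alpha$.
- **Other reports ($D\ge\eta$).**
  1. Draw a *pilot* of $\lceil\varepsilon^{-3/4}\rceil$ scores, with empirical law $\hat T$. Set $\tau=\varepsilon\pi(\hat T)$, $\hat v=\sigma^2(\hat T)+\eta^2$ and $m=r-\Delta\tau/2$.
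  2. Set $A=\hat vy/(\Delta\tau)$ if $\lambda>0$, and $A=\ln(1/\alpha)/\tau$ if $\lambda=0$.
  3. If the pilot mean is below $r-\varepsilon^{1/4}$, *flag* the agent and set $a=1/\varepsilon$ and $q=1$. Otherwise set
  $$a=\varepsilon^{-1/8},\qquad q=(1+\eta)\frac{\hat v\,(x-\lambda)}{aD\Delta},$$
  which is at most $1$ for small $\varepsilon$.
  4. With probability $q$, run a walk from $0$ until it leaves $(-A,a)$. Its steps are $Y=s-m\pm\eta$, with fresh scores and independent fair signs. The agent fails if the walk is run and exits at the bottom. Otherwise she passes.

Truncate the test at a horizon that it exceeds with probability at most $\varepsilon^2$ under every $T$, and pass the agent if it is still running. Such a horizon exists. In the race, each round moves down with probability $m/2$. In the walk, the barriers are bounded over all pilots, and in one of the two directions each step moves at least $\eta$ with probability at least $1/4$.

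Finally, add the bonus of Lemma 4.4 with target $u(T)=t+(1+\eta)\,\varepsilon\,\pi(T)$.

**Theorem 4.6.** *Fix $\xi,\lambda\ge0$. There is a choice $\eta(\varepsilon)\to0$ for which SA is valid and strictly truthful for all small $\varepsilon$. For every $T$ with $t>0$, as $\varepsilon\to0$,*
$$\mathrm{bias}(T)=(k(T)+o(1))\,\varepsilon,\qquad\mathrm{harm}(T)\le(\lambda k(T)+o(1))\,\varepsilon,\qquad\mathrm{ver}(T)\le\frac{k(T)\,\Phi(1,\lambda)+o(1)}{\varepsilon}.$$
*The $o(1)$ terms vanish uniformly in $\alpha$ and are bounded uniformly in $T$. If $\lambda=0$, every truthful agent has $\Pr[g<t]\le\alpha$.*

*Proof.* In Steps 1–4, $\eta$ is fixed and all asymptotic notation is uniform in $r$, $T$ and $\alpha$. We analyze the untruncated test. Truncation raises the base grade by $O(\varepsilon^2)$, and can only lower the failure probability and the length.

*Step 1: the pilot.* Call the pilot *good* if its first two moments are within $\varepsilon^{1/4}$ of those of $T$. By Hoeffding's inequality, it is bad with probability at most $4\exp(-2\varepsilon^{-1/4})$. Let $v=\sigma^2+\eta^2$. On a good pilot,
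$$\hat v=(1+o(1))\,v,\qquad\tau=(1+o(1))\,\varepsilon\pi(T).$$

Let $d=r-t$. Given the pilot, the steps satisfy $|Y|\le2$. They have variance $v$ and mean
$$\mu=\Delta\tau/2-d=w\Delta\tau/2,\qquad\text{where } w=1-\frac{2d}{\Delta\tau}.$$
They also lie in an interval of length at most $2$. If $X_i$ is the position of the walk, Hoeffding's lemma makes $e^{-2\mu X_i}$ a supermartingale. By the maximal inequality,
$$\Pr[\text{the walk ever reaches distance }L\text{ against its drift}]\le e^{-2|\mu|L}.\tag{6}$$

*Step 2: the penalty for small lies.* Suppose $0\le d\le2\varepsilon^{1/4}$, so that $w\le1$ and $|\mu|\le2\varepsilon^{1/4}$. Condition on a good pilot, and use the unflagged values of $a$ and $q$. Let $P$ be the probability that the walk exits at the bottom.

We have $\mathbb E\int_0^Ye^{-\beta z}dz=\mu-\beta\,\mathbb EY^2/2+O(\beta^2)$ and $v\ge\eta^2$. So this expression vanishes at some $\beta=(1+o(1))\,2\mu/v$. For that $\beta$, the process $\int_0^{X_i}e^{-\beta z}dz$ is a martingale.

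At a top exit its value is $(1+o(1))a$, because $\beta a\to0$ and the overshoot is at most $2$. At a bottom exit it is negative, with absolute value between
$$J(A):=\int_0^Ae^{\beta z}dz\qquad\text{and}\qquad J(A+2)=J(2)+e^{2\beta}J(A).$$
Since $A\ge\varepsilon^{-1/5}$ and $\beta=O(\varepsilon^{1/4})$, we have $J(A)\ge(1-o(1))\varepsilon^{-1/5}$. Thus $J(A+2)\sim J(A)$ and $a/J(A)\to0$. Optional stopping gives
$$P=(1+o(1))\frac a{J(A)}=(1+o(1))\,\frac aA\,f(\beta A).$$

If $\lambda>0$, then $\beta A=(1+o(1))wy$. The elasticity $zf'(z)/f(z)=1-f(-z)$ is bounded on $(-\infty,2y]$, so $f(\beta A)=(1+o(1))f(wy)$. Substituting $q$ and $A$ gives
$$DqP=(1+\eta+o(1))\,\tau F(w).\tag{7}$$
If $\lambda=0$, then (7) holds with "$\ge$". This is trivial for $w\ge0$, and follows from $J(A)\le1/|\beta|$ for $w<0$.

*Step 3: validity.* We show that, for all $r$ and $T$,
$$\mathrm{base}_T(r)\le t+(1+o(1))\,\varepsilon\pi(T).\tag{8}$$
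This is clear if $d\le0$. For $d>0$ there are three cases.

- *Low reports.* Here $t+\xi<\eta$, so $\pi(T)\ge1/\sqrt2$. The base grade is at most $t+\varepsilon/2$, by (2) if $m>0$ and trivially otherwise.
- *Other reports with $d\le2\varepsilon^{1/4}$.* Flagging increases $a$ and $q$, so it only makes failure more likely. On a good pilot, (7) and Lemma 4.5 give an expected penalty of at least $\tau F(w)\ge d-\tau$. The conditional base grade is thus at most $t+\tau$. Bad pilots contribute $o(\varepsilon)$.
- *Other reports with $d>2\varepsilon^{1/4}$.* A good pilot flags the agent, and $\mu\le-\varepsilon^{1/4}$. By (6), she then passes with probability at most $\exp(-2\varepsilon^{-3/4})$. Her base grade is $-\xi+o(\varepsilon)$.

By (5) and (8), $u(T)-\mathrm{base}_T(r)$ is bounded away from zero for each small $\varepsilon$. Lemma 4.4 gives validity, strict truthfulness, and $\mathrm{bias}(T)=(1+\eta)\varepsilon\pi(T)$.

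*Step 4: truthful agents.* The bonus is nonnegative. So a truthful agent is under-graded only if she fails, and her harm is at most $D\Pr[\text{fail}]$. With a low report, she fails with probability at most $\alpha$, and her test has expected length at most $4/\varepsilon$.

For other reports, $w=1$ and a good pilot does not flag her. If $\lambda>0$, then (7) gives
$$\mathrm{harm}(T)\le(1+\eta+o(1))\,\lambda\varepsilon\pi(T).$$
If $\lambda=0$, then $\mu=\tau$, and (6) bounds her failure probability by $\alpha$ after every pilot.

By Wald's identity, the walk has expected length at most $(a+2-AP)/\mu$. Multiply by $q$, and evaluate $qAP$ using (7), or drop this term if $\lambda=0$. On a good pilot, the expected cost of the walk is at most
$$(1+\eta+o(1))\,\frac{2}{\Delta\tau}\cdot\frac{\hat v\,G_\lambda(x)}{D\Delta}=(1+\eta+o(1))\,\frac{v}{D\pi(T)}\cdot\frac{\Phi(1,\lambda)}{\varepsilon}.$$
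Since $D\ge\eta$, (5) gives
$$\frac v{D\pi(T)}\le\frac{k(T)^2+\eta}{\pi(T)}\le k(T)+\sqrt{\eta(2+\xi)} .$$
After a bad pilot, the expected length is $O(\varepsilon^{-2})$. So bad pilots, the pilot itself and the bonus together cost $o(1/\varepsilon)$.

*Step 5: removing the tolerance.* Let $\eta(\varepsilon)\to0$ so slowly that Steps 1–4 apply and each of their $o(1)$ terms is at most $\eta$ in absolute value. If $t>0$, the truthful report is eventually not low, and $\pi(T)\to k(T)$. This gives the three estimates. The bounds above also show that $\mathrm{bias}/\varepsilon$, $\mathrm{harm}/\varepsilon$ and $\varepsilon\,\mathrm{ver}$ are bounded uniformly in $T$. ∎

*Proof of the upper bound in Theorem 4.1.* By compactness, it suffices to consider sequences with $b\to0$ and $h/b\to\lambda\in[0,C]$. Fix $\delta\in(0,1)$. Run SA with $\varepsilon=(1-\delta)b/K$ and $\alpha=\min\{\varepsilon^2,h/(1+\xi)\}$.

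By Theorem 4.6 and dominated convergence, eventually $\mathrm{bias}(p)\le b$ and $\mathrm{harm}(p)\le h$. For $\lambda=0$, the second inequality follows from the choice of $\alpha$. By Lemma 4.2,
$$\mathrm{ver}(p)\le\frac{K^2\Phi(1,\lambda)+o(1)}{(1-\delta)\,b}=\frac{1+o(1)}{1-\delta}\,K^2\,\Phi(b,h).$$
As $\delta$ is arbitrary, the theorem follows. ∎

The definition of SA does not involve $p$, so the same mechanisms are first-order optimal for all diffuse populations at once. The number $K(p)$ is needed only to translate a target bias into a value of $\varepsilon$.

## 5 Consequences

### 5.1 The Cost of Protecting Honest Agents

Perfect protection rules out a small bias. Suppose $p$ is diffuse and $\mathrm{harm}(p)=0$. Draw $T,T'$ independently given $Q$. The variable $Z$ in (4) vanishes almost surely under $T$, and hence also under $T'$. Therefore
$$\mathrm{bias}(p)\ge\mathbb E(t-t')_+>0,\tag{9}$$
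whatever the budget. Allowing any positive probability of wrongful punishment removes this obstacle.

**Corollary 5.1.** *Fix $\xi\ge0$ and a diffuse $p$, and let $0<\alpha(b)=o(b)$. Consider valid mechanisms with $\mathrm{bias}(p)\le b$ that under-grade each truthful agent with probability at most $\alpha(b)$. As $b\to0$, the infimum of $\mathrm{ver}(p)$ is*
$$(1+o(1))\,\frac{K(p)^2}{2b},$$
*however fast $\alpha(b)$ tends to zero.*

*Proof.* The harm is at most $(1+\xi)\alpha(b)=o(b)$, so Theorem 4.1 gives the lower bound. Theorem 4.6 with $\lambda=0$ attains it. ∎

### 5.2 The Minimal Grading Error

Let $y_*\approx1.5936$ be the positive root of $y=2(1-e^{-y})$, and let $\kappa=y_*/4\approx0.3984$.

**Corollary 5.2.** *Fix $\xi\ge0$ and a diffuse $p$. As $n\to\infty$, the infimum of $\mathrm{err}(p)$ over valid mechanisms with $\mathrm{ver}(p)\le n$ is*
$$(1+o(1))\,\frac{\kappa\,K(p)^2}{n}.$$

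*Proof.* Let $\ell=b+2h$. For $x\ge h$ and $y>0$, we have $G_h(x)\ge(1-e^{-y})x-yh$, since $G_h(x)$ is the supremum of the right side over $y$. Taking $y=y_*$ and $x=2\ell-b$ gives $G_h(x)\ge y_*\ell/2$. Hence $\Phi(b,h)\ge\kappa/\ell$.

By Proposition 3.1, we need only consider mechanisms with $\ell\le8/n$. For large $n$ these have $h>0$, by (9). Theorem 4.1 now gives the lower bound.

For the upper bound, take $b=(e^{y_*}-4)h>0$. Then $x=e^{y_*}h=2\ell-b$ satisfies (3), with both sides equal to $y_*\ell$. So $\Phi(b,h)=\kappa/\ell$, and Theorem 4.1 applies. ∎

### 5.3 Example

The table lists some points on the first-order frontier. At equal error, near-perfect protection (the first column) costs a factor $1/(2\kappa)\approx1.255$ more than the cheapest mechanism (the last column).

| $h/b$ | $\to0$ | 0.073 | 0.362 | 1.085 |
|---|---|---|---|---|
| $\mathrm{bias}\cdot\mathrm{ver}/K^2$ | 0.500 | 0.386 | 0.235 | 0.126 |
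| $\mathrm{err}\cdot\mathrm{ver}/K^2$ | 0.500 | 0.443 | 0.406 | 0.398 |

Take pass/fail questions, uniform types and limited liability. Then $K=\int_0^1\sqrt{1-t}\,dt=2/3$, so the optimal error is asymptotic to $4\kappa/(9n)\approx0.177/n$.

An exam that ignores reports has error $\Omega(n^{-1/2})$ here, even if it is adaptive. Indeed, for $t\in[1/2,3/4]$ and $0<d\le1/4$, the standard two-point bound and Pinsker's inequality give
$$\mathrm{err}(t)+\mathrm{err}(t-d)\ge d\,\big(1-O(d\sqrt{\mathrm{ver}(t)})\big).$$
Now average over $t$, with $d$ a small multiple of $n^{-1/2}$.

## 6 Conclusion

When noisy checks can be repeated independently, a self-interested report reduces the expected cost of mean absolute error $\ell$ from order $1/\ell^2$ to order $1/\ell$. For diffuse populations, the first-order tradeoff depends on the population, the noise and the maximal penalty only through $K(p)$. The guarantee of [1] that honest agents are never punished can be restored up to any positive failure probability.

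The results have limits. They assume risk-neutral agents who know their mean and cannot manipulate their scores. The budget holds in expectation, and occasional audits are very long. The sharp constants are asymptotic and rely on uncapped bonuses, and we do not determine the optimal mechanism with a single check per agent. A natural next step is the exact constant under a cap on grades, where Section 3 already gives the right order.
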